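# Nonparametric Learning of Deep Residual Networks in Subexponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a distribution-free learning algorithm for deep residual networks. Suppose that a network on $\mathbb R^d$ is a stack of units $r\mapsto r+B_l\sigma_l(A_lr)$ whose spectral norms satisfy $\sum_l\|A_l\|\|B_l\|\le R$. The depth, hidden widths, biases, signs of the weights and 1-Lipschitz activations are arbitrary. For fixed $R$ and $\varepsilon$, one convex program finds a predictor whose risk is within $\varepsilon$ of that of the best such network, in time $\exp(O(d^{1-c}))$ with $c=c(R,\varepsilon)>0$. This holds for every input distribution on the unit ball, arbitrary labels and every convex Lipschitz loss. To our knowledge, no $2^{o(d)}$-time algorithm was known even for two units.

The main step shows that $L$ layers of width $n$ and bounded spectral norm have approximate degree $\tilde O(n^{1-2^{-L}})$. For smooth activations, nearly the same degree gives inverse-polynomial error. For nonnegative weights, the degree is $d^{1/2+o(1)}$ at every depth.

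## 1 Introduction

Most algorithms that provably learn neural networks restrict the data, usually to Gaussian inputs with labels produced by a shallow network. Residual networks are deep, and their data satisfy no such assumption. Their weight matrices are, however, commonly scaled to have spectral norm of order one. This is enough for generalization from polynomially many samples (Bartlett et al., 2017). We ask whether it also helps computationally.

Wang, He, Lyu and Cohen (2022) showed that convex programming consistently recovers one unit $y=B[(Ax)^++x]$ under any input distribution of full support, when $A$ is nonnegative and both matrices have full rank. They leave open guarantees for stacks of units, signed weights, noisy labels and losses such as the log-loss.

We treat these four questions together. Our goal is prediction, since the weights need not be identifiable in this generality. As in their work, the nonlinearity is estimated nonparametrically by a convex program. The running time is subexponential in the dimension, and it is polynomial only in a special case.

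### 1.1 Related Work

Two-layer networks with full-rank weights can be recovered under Gaussian or symmetric inputs (Bakshi et al., 2019; Ge et al., 2019). Under Gaussian inputs, positive sums of ReLUs are learnable in polynomial time (Diakonikolas et al., 2026; Zheng, 2026), and deep networks are learnable in time exponential in a polynomial of their size (Chen et al., 2021). Other results on deep models use random weights (Daniely et al., 2023) or labels that expose a hierarchy (Daniely, 2026).

For worst-case weights and distributions, the standard method replaces each activation by a polynomial (Zhang et al., 2016; Goel et al., 2017). It learns one hidden layer of $n$ ReLUs in time $\exp(O(\sqrt n/\varepsilon))$. Degrees multiply across layers, so under spectral norm bounds the exponent is at least $n$ from the second hidden layer on. When the norms may grow, even $\omega(1)$ neurons cannot be learned in polynomial time, under a cryptographic assumption (Daniely and Vardi, 2021). Subexponential algorithms for functions of a constant number of halfspaces were found only recently (Alman et al., 2026).

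The closest argument is that of Bun, Kothari and Thaler (2019). They bound the approximate degree of linear-size AND/OR circuits of depth $L$ by $\tilde O(n^{1-2^{-L}})$, treating an outer polynomial one monomial at a time. We borrow this plan. Their step uses the fact that a product of conjunctions is a conjunction. Neurons with dense real weights have no such property, and we replace it by Gaussian smoothing.

Stability under injected noise was used for generalization by Arora et al. (2018). Our depth reduction combines importance sampling, in the style of Spielman and Srivastava (2011), with Picard iteration. It is related to the view of residual networks as ensembles of shallow ones (Veit et al., 2016). The argument for nonnegative weights allocates degree across scales as in multilevel Monte Carlo (Giles, 2008; Blanchet et al., 2025). The passage from approximation to agnostic learning follows Kalai et al. (2008).

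### 1.2 Main Results

We show that all networks in each class below are uniformly close to one explicit space of polynomials. Theorem 6.2 then gives the following running times. The quantities $R,L,a$ and $\gamma>0$ are fixed, and $\Lambda$ bounds the product of the layer norms.

| Networks | Error | Logarithm of running time |
|---|---|---|
| Residual, any depth and hidden widths | fixed $\varepsilon$ | $O(d^{1-c})$ |
| $L$ layers, width $n$ | $\varepsilon$ | $\tilde O\big((n\Lambda^2/\varepsilon^2)^{1-2^{-L}}\big)$ |
| $L$ layers, width $n$, bounded norms, smooth activations | $n^{-a}$ | $\tilde O(n^{1-2^{-L}+\gamma})$ |
| Residual, nonnegative, any depth | $\varepsilon$ | $\tilde O\big((\sqrt d/\varepsilon)^{1+\gamma}\big)$ |
| The same, on the cube inscribed in the unit ball | $\varepsilon$ | $O(\varepsilon^{-1-\gamma}\log d)$ |

The first row is the main result. In the second, two and three layers give exponents $3/4$ and $7/8$. The last two rows cover nonnegative stacks of the units of Wang et al. (2022).

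**Roadmap:** Section 3 explains why direct approaches fail. Section 4 treats fixed depth and Section 5 arbitrary depth. Section 6 gives the algorithm. The remaining proofs are in the appendices.

## 2 Preliminaries

**Notation.** The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. The ball of radius $\rho$ about the origin is $\mathbb B(\rho)$. For a vector-valued map $f$, let $\deg_\varepsilon(f;X)$ be the least degree of a polynomial map $P$ with $\sup_{x\in X}\|f(x)-P(x)\|\le\varepsilon$. We omit $X$ when it is $\mathbb B(1)$. We assume $d,n\ge2$.

The letter $g$ denotes a standard Gaussian vector. In dimension at most $s$ it satisfies
$$\Pr(\|g\|>\sqrt s+u)\le e^{-u^2/2}\qquad(u\ge0).\tag{1}$$

**Models, Assumptions and Conditions.** An activation map $\sigma$ applies a 1-Lipschitz function $\sigma_i$ to coordinate $i$. Different neurons may use different functions, so biases are included.

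**Definition 2.1 (layered network).** A *layer* is a map $T(h)=Vh+U\sigma(Wh)+c$. A network with $L$ layers is a composition $T_L\circ\dots\circ T_1$. It has *width* $n$ if all its matrices have at most $n$ rows and columns. It has *norm* $\Lambda\ge1$ if $\prod_l(\|V_l\|+\|U_l\|\|W_l\|)\le\Lambda$.

**Definition 2.2 (residual network).** A residual network with *budget* $R\ge1$ is a map $f:\mathbb R^d\to\mathbb R^m$ given by
$$r_0=x,\qquad r_l=r_{l-1}+B_l\sigma_l(A_lr_{l-1})+c_l,\qquad f(x)=A_{\rm out}r_L,$$
where $\|A_{\rm out}\|\le1$ and $\sum_l\|A_l\|\|B_l\|\le R$. Neither $L$ nor the number of rows of $A_l$ is restricted.

For example, $L$ units with bounded spectral norms and branches scaled by $1/L$ have constant budget.

We use two normalizations. First, subtract from every state and neuron its value at $x=0$. This represents $f-f(0)$ by a *centered* network with the same matrices, in which $c_l=0$ and $\sigma_i(0)=0$.

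Second, $t\mapsto\sigma_i(\lambda t)/\lambda$ is again 1-Lipschitz for $\lambda>0$, so scalar factors can be moved through an activation. In particular, error $\varepsilon$ on $\mathbb B(1)$ is equivalent to error $\varepsilon\sqrt d$ on $\mathbb B(\sqrt d)$. This is root-mean-square error $\varepsilon$ for $d$ outputs when the input coordinates have order one.

**Learning.** The loss $\ell(t,y)\ge0$ is convex and 1-Lipschitz in $t\in\mathbb R^m$. Examples are $\|t-y\|$, the hinge loss and, after division by $\sqrt2$, the multiclass log-loss. Put $\operatorname{risk}(f)=\mathbb E\,\ell(f(x),y)$, and assume $\operatorname{risk}(0)<\infty$.

An algorithm *learns* a class $\mathcal F$ on $X$ to error $\varepsilon$ if, from independent samples of any distribution with $x\in X$, it returns $\hat f$ with
$$\mathbb E\operatorname{risk}(\hat f)\le\inf_{f\in\mathcal F,\ \|f(0)\|\le1}\operatorname{risk}(f)+\varepsilon .$$
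Nothing is assumed about how $y$ depends on $x$. Time counts arithmetic operations and subgradient evaluations of $\ell$.

## 3 Warm-Up: Vanilla Polynomial Substitution

Consider a layer of $n$ ReLUs with matrices of norm one. A preactivation can be as large as $1$, although the typical size is at most $1/\sqrt n$. Replacing each ReLU by a polynomial with error $\varepsilon/\sqrt n$ on $[-1,1]$ takes degree of order $\sqrt n/\varepsilon$. Doing so in two layers gives degree $n/\varepsilon^2$, and exponentially many monomials.

The Lipschitz constant alone does not help either. The unit ball contains $2^{\Omega(d)}$ points at mutual distance at least one, and every labeling of them by $\pm1/2$ extends to a 1-Lipschitz function. Learning all such functions takes $2^{\Omega(d)}$ samples.

Finally, some restriction on the norm is needed. A parity on $\{\pm s^{-1/2}\}^s$ is a function of one linear form of norm at most one, whose values are spaced $2/s$ apart. Linear interpolation uses at most $s$ ReLUs with coefficients of size at most $2s$, so $\Lambda=2s^2$ suffices. Learning parities to error $1/2$ has statistical query complexity $2^{\Omega(s)}$ (Blum et al., 1994). ReLU networks therefore have statistical query complexity at least
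$$\exp\big(\Omega(\min\{n,\sqrt{\Lambda/\varepsilon}\})\big).\tag{2}$$

## 4 Nonparametric Approximation: Fixed Depth

### 4.1 Noisy Networks

For a centered network and a number $M$, replace each layer by
$$\tilde T(h)=Vh+U\sigma\big(Wh+g/\sqrt M\big),$$
with independent noise in each layer. We call the expected output $\bar f(x)$ the *mean network at level $M$*. The noise is used only in the analysis.

We work backwards from the output. Suppose that the later layers have been replaced by a polynomial of degree $D$. Each of its monomials involves at most $D$ neurons of the current layer. After averaging over the noise, the monomial is a smoothed function of at most $D$ variables. We approximate it as a whole.

**Lemma 4.1 (smoothing, few variables).** Let $\phi:\mathbb R^s\to[-1,1]$ be measurable, let $t\ge s\ge1$, and let $0<\tau\le1/(3\sqrt t)$. Then $p\mapsto\mathbb E\,\phi(p+\tau g)$ is within $3(2/\tau)^se^{-t}$ on $\mathbb B(1)$ of a polynomial of degree at most $23\sqrt t/\tau$.

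With $t$ of order $D\log M$, the error is small enough to be summed over all monomials. One layer thus changes the degree from $D$ to about $\sqrt{MD}$, whereas substitution would give $D\sqrt M$.

**Theorem 4.2 (degree, noisy networks).** Fix $L\ge0$ and $\kappa,\rho,a\ge1$. There is a constant $C$ such that the following holds for $M\ge C$. If a centered network has $L$ layers, width at most $M$ and matrix norms at most $\kappa$, then its mean network at level $M$ satisfies
$$\deg_{M^{-a}}\big(\bar f;\mathbb B(\rho)\big)\le C\,M^{1-2^{-L}}\log M .$$

### 4.2 Removing the Noise

The noise vector in a layer has length about $\sqrt{n/M}$, and the spectral norms control its effect on the output.

**Theorem 4.3 (degree, Lipschitz activations).** Let $f$ have $L$ layers, width $n$ and norm $\Lambda$, and let $0<\varepsilon\le1$. Then
$$\deg_\varepsilon(f)\le C_L\,(n\Lambda^2/\varepsilon^2)^{1-2^{-L}}\log(n\Lambda/\varepsilon).$$

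The degree is sublinear in $n$ whenever $\Lambda/\varepsilon\le n^{2^{-L-1}}$. For smooth activations, we can cancel the bias caused by the noise using Richardson extrapolation.

**Condition 4.1 (smooth activations).** There are constants $K_2,K_3,\dots$ such that every activation satisfies $\sup_t|\sigma_i^{(q)}(t)|\le K_q$ for all $q\ge2$.

This covers tanh, softplus, GELU and SiLU with arbitrary biases, after a constant factor is moved into $U$.

**Theorem 4.4 (degree, smooth activations).** Fix $L$, $\kappa$, $a$, $\gamma>0$ and the constants of Condition 4.1. For large $n$, every network with $L$ layers, width $n$, matrix norms at most $\kappa$ and such activations satisfies
$$\deg_{n^{-a}}\big(f;\mathbb B(\sqrt n)\big)=O\big(n^{1-2^{-L}+\gamma}\big).$$

On this ball all neurons can have preactivations of order one, so the network need not be close to linear. The statement is false for ReLU, because the parity of Section 3 has approximate degree $s$.

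## 5 Nonparametric Approximation: Arbitrary Depth

A residual network with constant budget is close to an average of shallow networks of nearly linear width. We merge consecutive small units, sample their neurons, and evaluate all units in parallel for a few rounds. Theorem 4.3 then applies.

**Theorem 5.1 (degree, residual networks).** Fix $R\ge1$ and $0<\varepsilon\le1$. Let $J$ be the least positive integer with $e^{4R}(4R)^J/J!\le\varepsilon/3$. Every residual network on $\mathbb R^d$ with budget $R$ satisfies
$$\deg_\varepsilon(f)\le C_{R,\varepsilon}\,d^{\,1-2^{-J}}\log^2d .$$

For fixed $R$, we have $J=o(\log(1/\varepsilon))$ as $\varepsilon\to0$. The saving in the exponent is therefore $2^{-J}=\varepsilon^{o(1)}$.

Nonnegative weights allow a better exponent. Write $|A|$ for the entrywise absolute value of $A$. For $d^{-1/2}\le b\le1$, let $X_b=\{x\in\mathbb B(1):\|x\|_\infty\le b\}$.

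**Condition 5.1 (absolute budget).** The weights satisfy $\sum_l\big\|\,|B_l|\,|A_l|\,\big\|\le R$.

This holds for every network of budget $R$ whose matrices $A_l$ and $B_l$ are nonnegative.

**Theorem 5.2 (degree, nonnegative weights).** Under Condition 5.1, for every $\gamma>0$ and $0<\varepsilon\le1$,
$$\deg_\varepsilon(f;X_b)\le C_{R,\gamma}\,(b\sqrt d/\varepsilon)^{1+\gamma}.$$

## 6 Full Algorithm and Analysis

Let $\varphi(x)$ list the monomials of degree at most $D$. The algorithm minimizes the convex function $\Theta\mapsto\operatorname{risk}(\Theta\varphi)$ over a Frobenius ball.

**Algorithm 1: Learn a residual network.**

1. **Input:** a degree $D\ge1$, an output bound $H\ge1$ and an accuracy $0<\varepsilon\le1$.
2. Set $\rho=(H+1)(12d^2)^D$, $N=\lceil\rho^2(D+1)/\varepsilon^2\rceil$ and $\Theta_1=0$.
3. For $i=1,\dots,N$, draw $(x_i,y_i)$ and compute a subgradient of $\Theta\mapsto\ell(\Theta\varphi(x_i),y_i)$ at $\Theta_i$. Take a descent step with rate $\rho/\sqrt{(D+1)N}$, and project onto $\{\|\Theta\|_F\le\rho\}$ to obtain $\Theta_{i+1}$.
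4. **Return** $x\mapsto\frac1N\sum_{i=1}^N\Theta_i\varphi(x)$.

**Lemma 6.1 (from degree to learning).** Suppose that every $f\in\mathcal F$ satisfies $\|f\|\le H$ on $X_b$ and $\deg_\varepsilon(f;X_b)\le D$. Then Algorithm 1 learns $\mathcal F$ on $X_b$ to error $2\varepsilon$ in time $m\,(H/\varepsilon)^2d^{O(D)}$.

**Theorem 6.2 (distribution-free agnostic learning).** Algorithm 1 learns each class below in time $m\exp(O(E))$.

a) Residual networks with budget $R$, on $\mathbb B(1)$, to error $2\varepsilon$, with $E=d^{1-2^{-J}}\log^3d$ and $J$ as in Theorem 5.1.

b) The networks of Theorem 4.3, on $\mathbb B(1)$, to error $2\varepsilon$, with $E=(n\Lambda^2/\varepsilon^2)^{1-2^{-L}}\log^2(n\Lambda/\varepsilon)$.

c) The networks of Theorem 4.4, on $\mathbb B(\sqrt n)$, to error $2n^{-a}$, with $E=n^{1-2^{-L}+\gamma}\log n$.

d) Residual networks with budget $R$ satisfying Condition 5.1, on $X_b$, to error $2\varepsilon$, with $E=(b\sqrt d/\varepsilon)^{1+\gamma}\log d$.

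The implied constants depend on the same parameters as in the corresponding degree bounds.

*Proof.* Apply Lemma 6.1 to the networks with $\|f(0)\|\le1$. Take $H=1+e^R$ in a) and d), and $H=1+\Lambda$ in b). In c), divide the inputs by $\sqrt n$ and take $H=O(\sqrt n)$. ∎

## 7 Conclusion

Bounded spectral norms make deep residual networks learnable in subexponential time, with no assumption on the data beyond bounded inputs. This fails for general Lipschitz functions. The difference comes from the coordinatewise activations: a low-degree monomial involves few neurons, and smoothing in few variables costs little degree.

**Limitations and Future Work.** The algorithm is not practical, and it returns a polynomial rather than network weights. The exponent for signed weights approaches one as $L$ or $J$ grows, and we have not shown that it is optimal. When $\varepsilon$ is a small inverse power of $n$, (2) and Theorem 6.2 b) give lower and upper bounds of the form $\exp(n^{\Theta(1)})$, the lower one for statistical queries. For constant $R$ and $\varepsilon$ we know no superpolynomial lower bound, and polynomial time remains open.

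## Appendices

- Appendix A bounds polynomial coefficients and proves Lemma 6.1.
- Appendix B proves Lemma 4.1 and Theorem 4.2.
- Appendix C proves Theorems 4.3 and 4.4.
- Appendix D proves Theorem 5.1.
- Appendix E proves Theorem 5.2.

## A Polynomial Regression

For $P(x)=\sum_\mu c_\mu x^\mu$ with vector coefficients, put $\|P\|_1=\sum_\mu\|c_\mu\|$.

**Lemma A.1 (coefficient bound).** Let $P$ have degree at most $D$ in $k$ variables, with $\|P(x)\|\le H$ on $[-k^{-1/2},k^{-1/2}]^k$. Then $\|P\|_1\le H(12k^2)^D$.

*Proof.* Expand $P(x/\sqrt k)$ in products of Chebyshev polynomials. There are at most $(2k)^D$ terms. By orthogonality, each coefficient has norm at most $2^DH$. By the three-term recurrence, the Chebyshev polynomial of degree $j$ has coefficient norm at most $3^j$. Undoing the scaling costs at most $k^{D/2}$. Multiplying these bounds proves the lemma. ∎

*Proof of Lemma 6.1.* The set $X_b$ contains $[-d^{-1/2},d^{-1/2}]^d$. By Lemma A.1, the polynomial approximating any $f\in\mathcal F$ has the form $\Theta\varphi$ with $\|\Theta\|_F\le\rho$. Its risk is at most $\operatorname{risk}(f)+\varepsilon$.

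On the unit ball, $\|\varphi(x)\|^2\le\sum_{j=0}^D\|x\|^{2j}\le D+1$. All subgradients therefore have norm at most $\sqrt{D+1}$. The standard bound for projected stochastic subgradient descent (Shalev-Shwartz and Ben-David, 2014, Chapter 14) gives expected excess risk at most $\rho\sqrt{(D+1)/N}\le\varepsilon$ over the Frobenius ball. Each step costs $m\,d^{O(D)}$. ∎

## B Degree of Noisy Networks

*Proof of Lemma 4.1.* By (1), $\Pr(\|g\|>3\sqrt t)\le e^{-t}$. Let $\phi_0$ equal $\phi$ on $\mathbb B(2)$ and zero elsewhere. Since $3\tau\sqrt t\le1$, replacing $\phi$ by $\phi_0$ changes the expectation by at most $e^{-t}$ for $p\in\mathbb B(1)$.

The transform $\hat\phi_0(\xi)=\int\phi_0(u)e^{-i\xi\cdot u}\,du$ is bounded by $4^s$. Fourier inversion and the substitution $\xi=g/\tau$ give
$$\mathbb E\,\phi_0(p+\tau g)=(2\pi)^{-s}\!\int\hat\phi_0(\xi)\,e^{-\tau^2\|\xi\|^2/2}e^{i\xi\cdot p}\,d\xi=\mathbb E\big[w(g)\,e^{ig\cdot p/\tau}\big].$$
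Here $w(g)=(2\pi\tau^2)^{-s/2}\hat\phi_0(g/\tau)$, so $|w|\le(2/\tau)^s$. Restricting the last expectation to $\|g\|\le3\sqrt t$ costs at most $(2/\tau)^se^{-t}$.

On this event, $|g\cdot p/\tau|\le\omega:=3\sqrt t/\tau$, and $\omega\ge9t$. Replace the exponential by its Taylor polynomial of degree $k-1$, where $k=\lceil e^2\omega\rceil$. The remainder is at most
$$\omega^k/k!\le(e\omega/k)^k\le e^{-k}\le e^{-t}.$$
This costs another $(2/\tau)^se^{-t}$. The real part of the resulting expectation is a polynomial in $p$ of degree at most $e^2\omega\le23\sqrt t/\tau$. ∎

*Proof of Theorem 4.2.* We use induction on $L$, for all $\rho$ and $a$ together. Implied constants depend only on $L,\kappa,\rho,a$, and $M$ is taken large in terms of them. For $L=0$ the map is the identity.

Let $L\ge1$. Let $\tilde T$ be the first noisy layer, and let $F$ be the mean network of the remaining layers. Then $\bar f(h)=\mathbb E\,F(\tilde T(h))$. The layers are centered and $\mathbb E\|g\|^2\le M$, so $\|F(u)\|=O(1+\|u\|)$.

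Put $\zeta=\kappa\rho+2$ and $\rho'=\kappa(\rho+\zeta)$. By induction, $F$ is within $M^{-a-1}$ on $\mathbb B(\rho')$ of a polynomial $P$ of degree at most $D$, where
$$1\le D=O\big(M^{1-2^{1-L}}\log M\big).$$
In particular, $D\log M=o(M)$. Write
$$Q(h,z)=P(Vh+Uz)=\sum_{|\mu|+|\nu|\le D}c_{\mu\nu}\,h^\mu z^\nu .$$
This polynomial has at most $2M$ variables and is $O(1)$ on their unit ball. Lemma A.1 gives $\|Q\|_1\le M^{O(D)}$.

*Step 1: bounding the activations.* Let $\hat\sigma$ be $\sigma$ with each coordinate clipped to $[-\zeta,\zeta]$, and define
$$G(h)=\mathbb E\,Q\big(h,\hat\sigma(Wh+g/\sqrt M)\big).$$
Fix $h\in\mathbb B(\rho)$. If $\|g\|\le2\sqrt M$, then $\|\sigma(Wh+g/\sqrt M)\|\le\zeta$. In that case clipping has no effect and $\tilde T(h)\in\mathbb B(\rho')$.

By (1), the complementary event has probability at most $e^{-M/2}$. The integrand of $G$ always has norm at most $\zeta^D\|Q\|_1$, and $F(\tilde T(h))$ has second moment $O(1)$. Using Cauchy–Schwarz for the latter,
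$$\|\bar f(h)-G(h)\|\le M^{-a-1}+M^{O(D)}e^{-M/2}+O(e^{-M/4})\le2M^{-a-1}.$$

*Step 2: approximating the monomials.* We have
$$G(h)=\sum_{\mu,\nu}c_{\mu\nu}\,h^\mu\;\mathbb E\big[\hat\sigma(Wh+g/\sqrt M)^\nu\big].\tag{3}$$
For $\nu\ne0$, the function $p\mapsto\zeta^{-D}\hat\sigma(p)^\nu$ takes values in $[-1,1]$ and depends on at most $D$ coordinates. The corresponding subvector of $Wh$ has norm at most $\kappa\rho$.

Rescale that subvector to the unit ball and apply Lemma 4.1 with
$$\tau=\frac1{\kappa\rho\sqrt M},\qquad t=C_1D\log M .$$
For any fixed $C_1\ge1$, its hypotheses hold for large $M$, because $t=o(M)$. Each expectation in (3) is thus within $M^{O(D)}e^{-t}$ of a polynomial in $h$ of degree at most $23\kappa\rho\sqrt{Mt}$.

After multiplication by $c_{\mu\nu}h^\mu$ and summation, the error is still $M^{O(D)}e^{-t}$, with an implied constant independent of $C_1$. Choose $C_1$ so that this is at most $M^{-a-1}$.

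The total error is at most $3M^{-a-1}\le M^{-a}$. The degree is at most
$$D+O\big(\sqrt{MD\log M}\big)=O\big(M^{1-2^{-L}}\log M\big).\qquad∎$$

## C Removing the Noise

*Proof of Theorem 4.3.* Center the network. Moving scalar factors through the activations, represent $f/\Lambda$ by layers with $\|W\|\le1$ and $\|V\|+\|U\|\le1$. Each such layer satisfies
$$\|\tilde T(h)-T(h')\|\le\|h-h'\|+\|g\|/\sqrt M .$$
The mean network is therefore within $L\sqrt{n/M}$ of $f/\Lambda$ everywhere.

Apply Theorem 4.2 with $\kappa=\rho=a=1$ and $M=Cn\Lambda^2/\varepsilon^2$, where $C$ is large in terms of $L$. After multiplication by $\Lambda$, the error is at most $\Lambda(L\sqrt{n/M}+1/M)\le\varepsilon$. ∎

*Proof of Theorem 4.4.* Center the network, which preserves Condition 4.1. Put $\theta=n^{-\gamma/2}$, and fix an integer $q\ge2$ with $\sqrt n\,\theta^q\le n^{-a-1}$. By Lagrange interpolation, there are constants $c_1,\dots,c_q$ such that
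$$\sum_{j=1}^qc_j\,\pi(1/j)=\pi(0)\quad\text{for every polynomial }\pi\text{ of degree less than }q.\tag{4}$$

Define random states recursively, starting from $H_0=x$. Take independent copies $H^{(1)},\dots,H^{(q)}$ of $H_{l-1}$ and fresh Gaussian vectors $g_1,\dots,g_q$, and set
$$H_l=V_lH^{(1)}+U_l\sum_{j=1}^qc_j\,\sigma_l\Big(W_l\,\frac{H^{(1)}+\dots+H^{(j)}}j+\frac{\theta g_j}{\sqrt j}\Big).$$
By induction, $H_l$ is an $O(\theta)$-Lipschitz function of all the Gaussian variables it uses.

*Bias.* Fix a neuron of layer $l$, with row $w$ and activation $\sigma_i$. Let $p=w\cdot\mathbb EH_{l-1}$ and $Y=w\cdot H_{l-1}-p+\theta g$, with a fresh scalar Gaussian $g$. Then $\mathbb EY=0$, and Gaussian concentration gives $\mathbb E|Y|^q=O(\theta^q)$.

The $j$-th argument of this neuron is distributed as $p+\bar Y_j$, where $\bar Y_j$ is the average of $j$ independent copies of $Y$. The cumulant of order $k$ of $\bar Y_j$ is $j^{1-k}$ times that of $Y$, and the first cumulant is zero. Hence, for $1\le s<q$, the moment $\mathbb E\bar Y_j^{\,s}$ is a polynomial in $1/j$ of degree less than $q$ with no constant term. Taylor's theorem and (4) give
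$$\sum_jc_j\,\mathbb E\,\sigma_i(p+\bar Y_j)=\sigma_i(p)+O(\theta^q).$$
Thus $\|\mathbb EH_l-T_l(\mathbb EH_{l-1})\|=O(\sqrt n\,\theta^q)$. The layers are $O(1)$-Lipschitz, so $\|\mathbb EH_L-f(x)\|=O(n^{-a-1})$.

*Degree.* Run all the copies side by side. For the neurons with index $j$, multiply the incoming weights by $\sqrt j$ and use the activation $t\mapsto\sigma_i(t/\sqrt j)$. Then $H_L$ is the output of a centered network with $L$ layers, width $q^Ln$ and matrix norms $O(1)$, with independent noise of variance $\theta^2$ at every neuron.

Divide all states and preactivations by $\sqrt n$. The input now lies in $\mathbb B(1)$, and the level is $M=n/\theta^2=n^{1+\gamma}$, which exceeds the width for large $n$. Apply Theorem 4.2 with $a+1$ in place of $a$. It approximates $\mathbb EH_L$ within $\sqrt n\,M^{-a-1}$ by a polynomial of degree
$$O\big(n^{(1+\gamma)(1-2^{-L})}\log n\big)=O\big(n^{1-2^{-L}+\gamma}\big).$$
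For large $n$, the two errors sum to at most $n^{-a}$. ∎

## D Reduction of Depth and Width

We use the following case of the matrix Chernoff bound (Tropp, 2012). Let $Z_i$ be independent positive semidefinite $k\times k$ matrices with $\|Z_i\|\le\alpha/K$ and $\|\sum_i\mathbb EZ_i\|\le\alpha$. Then
$$\Pr\Big(\Big\|\sum_iZ_i\Big\|\ge3\alpha\Big)\le ke^{-K}.\tag{5}$$

*Proof of Theorem 5.1.* It suffices to approximate $r_L$. Center the network, put $a_l=\|A_l\|\|B_l\|$, and discard the units with $a_l=0$. Rescale so that $\|A_l\|=\|B_l\|=\sqrt{a_l}$. Set
$$\eta=\frac{\varepsilon}{12Re^{5R}},\qquad K=\lceil\eta^{-2}+\log(3d/\eta)\rceil .$$

*Step 1: merging.* Scan the units in order. Start a new group whenever adding the next unit to the current nonempty group would make its sum of $a_l$ exceed $\eta$. Each group is a single unit or has sum at most $\eta$. Two consecutive groups have total sum greater than $\eta$, so there are $G\le2R/\eta+1$ groups.

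Consider a group with sum $\alpha$. Let $\Phi$ be the composition of its units, which is $e^\alpha$-Lipschitz. Stack its matrices to form
$$\psi(r)=\sum_lB_l\sigma_l(A_lr)=B\sigma(Ar),\qquad\|A\|^2,\|B\|^2\le\alpha .$$
For a single unit, $\Phi(r)=r+\psi(r)$. Otherwise, every state within the group is at distance at most $(e^\alpha-1)\|r\|\le2\eta\|r\|$ from $r$. In both cases,
$$\|\Phi(r)-r-\psi(r)\|\le2\eta\alpha\|r\|.\tag{6}$$

*Step 2: sampling.* Let $w_i$ be the rows of $A$ and $u_i$ the columns of $B$. Put $s_i=(\|w_i\|^2+\|u_i\|^2)/\alpha$, and discard the neurons with $s_i=0$. Both matrices have rank at most $d$, so $\sum_is_i\le2d$.

Keep neuron $i$ independently with probability $\pi_i=\min\{1,Ks_i\}$. If it is kept, multiply $w_i$ and $u_i$ by $\pi_i^{-1/2}$ and use the activation $t\mapsto\pi_i^{-1/2}\sigma_i(\pi_i^{1/2}t)$. This multiplies its contribution by $1/\pi_i$. The resulting branch $\tilde\psi$ has mean $\psi$, and for fixed $r$,
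$$\mathbb E\|\tilde\psi(r)-\psi(r)\|^2\le\sum_{\pi_i<1}\frac{\|u_i\|^2(w_i\cdot r)^2}{\pi_i}\le\frac{\alpha^2\|r\|^2}K .$$

Call the sample *good* if it has at most $6Kd$ neurons and both of its matrices $\tilde A,\tilde B$ have norm at most $2\sqrt\alpha$. In $\tilde A^\top\tilde A$, the neurons with $\pi_i=1$ contribute norm at most $\alpha$, and (5) applies to the others. The same holds for $\tilde B\tilde B^\top$. The scalar case of (5) bounds the number of neurons, whose mean is at most $2Kd$. So the sample is good except with probability at most $3de^{-K}\le\eta$.

Let $\hat\psi=\tilde\psi$ for a good sample and $\hat\psi=0$ otherwise. Then $\hat\psi$ is $4\alpha$-Lipschitz. Since $\|\psi(r)\|\le\alpha\|r\|$,
$$\mathbb E\|\hat\psi(r)-\psi(r)\|\le2\eta\alpha\|r\|.\tag{7}$$

Sample the groups independently, and define $\hat r_0=x$ and $\hat r_j=\hat r_{j-1}+\hat\psi_j(\hat r_{j-1})$. For $x\in\mathbb B(1)$, these states have norm at most $e^{4R}$. Let $e_j$ be the expected distance from $\hat r_j$ to the true state after group $j$. By (6) and (7),
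$$e_j\le e^{\alpha_j}e_{j-1}+4\eta\alpha_je^{4R}.$$
Therefore $\mathbb E\|\hat r_G-r_L\|\le4\eta Re^{5R}=\varepsilon/3$.

*Step 3: parallel evaluation.* Fix the samples. For $0\le j\le G$, define
$$r_j^{(0)}=x,\qquad r_j^{(t)}=x+\sum_{i=1}^j\hat\psi_i\big(r_{i-1}^{(t-1)}\big).$$
The distances $\delta_j^{(t)}=\|r_j^{(t)}-\hat r_j\|$ satisfy $\delta_j^{(0)}\le e^{4R}$ and $\delta_j^{(t)}\le\sum_{i\le j}4\alpha_i\delta_{i-1}^{(t-1)}$. Unrolling gives
$$\delta_G^{(J)}\le e^{4R}\sum_{i_1>\dots>i_J}\ \prod_{t=1}^J4\alpha_{i_t}\le\frac{e^{4R}(4R)^J}{J!}\le\frac\varepsilon3 .$$

Each round is one layer acting on the state $(r_0^{(t)},\dots,r_G^{(t)})$. Its skip matrix copies $r_0^{(t)}=x$, and it has at most $6KdG$ neurons. Its matrices have $O(G^2)$ blocks, each of norm at most $2\sqrt R$. The initial duplication of $x$ and the final projection can be absorbed into the first and last layers.

Thus $x\mapsto r_G^{(J)}$ has $J$ layers, width $O_{R,\varepsilon}(d\log d)$ and norm $O_{R,\varepsilon}(1)$. By Theorem 4.3, it is within $\varepsilon/3$ of a polynomial of degree $O_{R,\varepsilon}(d^{1-2^{-J}}\log^2d)$.

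Average these polynomials over the finitely many outcomes of the sampling. The average obeys the same degree bound and is within $\varepsilon$ of $r_L$ at every point of $\mathbb B(1)$. ∎

## E Nonnegative Weights

Put $\beta=1/(1+\gamma)$. For a bounded scalar function $u$ on $X_b$, let $E_D(u)$ be its uniform distance from the polynomials of degree less than $D$. Define
$$[u]=\sup_{D=1,2,\dots}D^\beta E_D(u).$$
This is a seminorm, and it vanishes exactly on constants.

**Lemma E.1 (composition).** There is a constant $C_\beta$ such that $[\sigma\circ u]\le C_\beta[u]$ for every 1-Lipschitz $\sigma:\mathbb R\to\mathbb R$.

*Proof.* By rescaling, assume $[u]=1$. Let $P_j$ be a best approximation of degree less than $2^j$, so that $P_0$ is constant. Write $P_j-P_{j-1}=3\cdot2^{-\beta j}t_j$. Then $t_j$ has degree less than $2^j$, and $|t_j|\le1$ on $X_b$.

For $k\ge1$, the function $\sigma\circ u$ is within $2^{-\beta k}$ of $S(t_1,\dots,t_k)$, where
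$$S(z)=\sigma\Big(P_0+\sum_{j=1}^k3\cdot2^{-\beta j}z_j\Big),\qquad z\in[-1,1]^k .$$

For each $N\ge1$, Jackson's operator is a linear contraction from $C[-1,1]$ to the polynomials of degree at most $N$. Its error on a $\lambda$-Lipschitz function is $O(\lambda/N)$ (DeVore and Lorentz, 1993, Chapter 7). Apply it in the variable $z_j$ with $N_j=\lceil2^{(k-j)(1+\beta)/2}\rceil$, for each $j$. The errors add, because the operators are contractions.

Let $\Sigma=\sum_{i\ge0}2^{-i(1-\beta)/2}$, which is finite. After substituting $z_j=t_j$, the error and the degree are at most
$$O\Big(\sum_j2^{-\beta j}/N_j\Big)=O(\Sigma\,2^{-\beta k})\qquad\text{and}\qquad\sum_jN_j2^j\le2\Sigma\,2^k .$$
So there is $K=K(\beta)\ge1$ such that, for every $k\ge1$, degree $K2^k$ suffices to approximate $\sigma\circ u$ within $K2^{-\beta k}$.

If $D>2K$, take the largest $k$ with $K2^k<D$. This gives $D^\beta E_D(\sigma\circ u)\le2K^2$. If $D\le2K$, the same bound follows from $E_D(\sigma\circ u)\le E_1(u)\le1$. ∎

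*Proof of Theorem 5.2.* Let $v_l\in\mathbb R^d$ list the seminorms of the coordinates of $r_l$. Every entry of $v_0$ is at most $b$. The triangle inequality and Lemma E.1 give, entrywise,
$$v_l\le v_{l-1}+C_\beta\,|B_l|\,|A_l|\,v_{l-1}.$$
By Condition 5.1, $\|v_L\|\le e^{C_\beta R}\,b\sqrt d$.

Approximating each coordinate of $r_L$ by a polynomial of degree less than $D$ gives Euclidean error at most $D^{-\beta}\|v_L\|$. Take $D=\lceil(e^{C_\beta R}b\sqrt d/\varepsilon)^{1+\gamma}\rceil$ and apply $A_{\rm out}$. ∎
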